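\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ts}{^{\top}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sr}{\sigma_{\rm r}}
\newcommand{\sph}{\sigma_{\rm ph}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Density and Dependence of Binary Masks\\ in Snapshot Compressive Imaging of Gaussian Videos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In snapshot compressive imaging (SCI), $B$ video frames are multiplied by binary masks and summed into one image. Upper bounds on the recovery error have suggested two design rules: the mask density $p$ should be below $1/2$, and the mask entries should be independent. We test both rules against the error of the optimal decoder. We consider stationary Gaussian videos whose spatial spectrum decays like $|\omega|^{-2s}$, $s>1$, as $B\to\infty$ with a correlation length of order $\sqrt B$ pixels. For i.i.d.\ masks with $Bp\to\infty$ and $p$ bounded away from one, we find the error to second order, with exact constants. The optimal density tends to zero. For independent noise-free frames with a radially decreasing spectrum, the best density with $Bp$ above a fixed constant is asymptotic to an explicit multiple of $B^{-(s+1)/(2s+1)}$. Photon noise and read noise give three other power laws. For dependent masks that are factors of an i.i.d.\ field and have a positive continuous power spectrum, we express the limiting error through that spectrum. Without photon noise, in-frame dependence then costs nothing, and i.i.d.\ masks are optimal in this class exactly when an explicit statistic of the scene is constant across temporal frequencies. For separable Mat\'ern videos with a decreasing temporal spectrum, weak positive dependence across frames strictly lowers the error.
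\end{abstract}

\section{Introduction}
An SCI camera modulates $B$ frames of a scene by $B$ masks during one exposure and records their sum \cite{llull,yuan}. The masks are usually binary and random. Their designer chooses the fraction $p$ of open entries and the dependence among entries, both within a frame and across frames.

Zhao and Jalali \cite{zj} studied these choices for signals described by a compression code. Their upper bound on the error is minimized at some $p<1/2$, and their guarantees weaken when the mask entries form a Markov chain. They conclude that every form of dependence is harmful. Their simulations also show that the best $p$ decreases as $B$ grows. However, the minimizer of an upper bound need not minimize the error, and a weaker guarantee need not mean a worse camera. This leaves the following question.

\noindent{\bf Question}: How does the smallest achievable error depend on the density and the dependence of the masks, and which choices minimize it?

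Bounds that match up to a constant factor cannot answer this. We will see that, without photon noise, all fixed densities have the same limiting error, so the optimal density is decided by lower-order terms. We therefore compute the error itself, for stationary Gaussian videos with a spatial spectrum of order $|\omega|^{-2s}$, $s>1$, and a correlation length of order $\sqrt B$ pixels. Our contributions, all in the limit $B\to\infty$, are as follows.
\begin{enumerate}
\item {\bf The error to second order.} For i.i.d.\ masks with $Bp\to\infty$ and $p$ bounded away from one, Theorem \ref{thm:1} writes the error as a baseline plus two corrections with explicit constants. Sparse masks sample each frame unevenly, which gives a term of order $(Bp)^{-2}$. Dense masks amplify the temporal mean, which then uses up measurements. This gives a term of order $(Bp)^{1/s}/B$.
\item {\bf The optimal density.} Among densities bounded away from one, the optimum tends to zero. Corollary \ref{cor:1} finds it, with its constant, among those with $Bp$ above a fixed threshold. Its order is $B^{-(s+1)/(2s+1)}$ without noise, $B^{-2/3}$ with photon noise, $B^{-1/(s+1)}$ with read noise, and $B^{-1/2}$ with both. The first two laws need a sign condition, which we verify for independent frames with a radially decreasing spectrum. With enough read noise the threshold can be dropped.
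\item {\bf The effect of dependence.} Theorem \ref{thm:2} gives the limiting error for every mask that is a factor of an i.i.d.\ field and has a positive continuous spectrum. It covers both Markov models of \cite{zj}. Without photon noise, in-frame dependence has no effect on the limit, and we characterize the scenes for which i.i.d.\ masks are optimal in this class. For a standard family of temporally correlated scenes, Markov dependence across frames beats independence.
\end{enumerate}

\subsection{Related work}
Recovery guarantees for SCI were proved in \cite{jy} for Gaussian masks and in \cite{zj} for binary masks. Learned masks with density near $0.4$ were reported in \cite{iliadis}. We know of no earlier exact error asymptotics for SCI with binary masks, or law for the optimal density as a function of $B$.

For convolutional coded apertures, the trade-off between open fraction and noise is classical \cite{fenimore}. It has been analyzed under Gaussian priors in \cite{yedidia,ajj}. Our $B^{-1/2}$ law is an instance of that trade-off. The other three laws involve the two corrections above, which are present even without noise. Unlike a convolution, the SCI operator is not diagonal in the Fourier basis.

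Our baseline is the Marchenko--Pastur equation \cite{mp}, familiar from linear multiuser detection \cite{tse}. The proof of Theorem \ref{thm:2} adapts known ideas: leave-one-out identities \cite{sb}, finite-range approximation of stationary entries \cite{bmp}, and the uniqueness argument of \cite{yates}. Corrections for sparse covariance matrices appear in \cite{nagao,hls}, and second-moment bounds on the bias of inverted sparse sketches in \cite{dldm}. The main new work here is in Theorem \ref{thm:1}. Without read noise, the usual correction of order $1/(Bp)$ is absent. The next term has to be computed for a spatially structured matrix, together with the effect of the nonzero mean of the masks.

\subsection{Notations}
We write $\T=\R/\Z$, and $\odot$ is the entrywise product. The Euclidean and operator norms are $\|\cdot\|$. The Frobenius, nuclear and entrywise $\ell_4$ norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_4$. Norms of random variables are written $\|\cdot\|_{L^q}$, and $O_{L^2}$, $o_{L^2}$ refer to them. For an $nB\times nB$ matrix $G$, $G_{ij}$ is the $B\times B$ block of pixels $i,j$. A vector in $\R^B$ attached to a pixel is extended by zero to $\R^{nB}$. We set $u=B^{-1/2}(1,\ldots,1)\ts$ and $P=I-uu\ts$. Positive constants $c,C$ may depend on the scene spectrum, the noise parameters, and the bound $p_1$ or the fixed mask rule introduced below.

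\subsection{Outline}
Section \ref{sec:model} gives the model, and Section \ref{sec:opt} describes the optimal decoder. Section \ref{sec:main} states the results, which Section \ref{sec:exp} compares with published experiments. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} concludes.

\section{Problem statement}\label{sec:model}
Pixels are indexed by $j\in\Z_N^2$, where $N\ge B$ is odd, and $n=N^2$. Frames are indexed by $b\in\Z_B$. Let $x_j\in\R^B$ and $d_j\in\{0,1\}^B$ collect the video and mask values at pixel $j$, and let $\ell_j$ be the number of ones in $d_j$. The camera records
\[
y_j=d_j\ts x_j+z_j,\qquad\text{that is,}\qquad y=Hx+z.
\]
The masks are independent of $x$ and known to the decoder. Given the masks, the $z_j$ are independent of each other and of $x$, with
\[
z_j\sim\mathcal N(0,\ \sr^2+\sph^2\ell_j).
\]
The fixed parameters $\sr,\sph\ge0$ describe read noise and the photon noise due to the mean brightness. Both may be zero.

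The scene is specified by a continuous function $S:\R^2\times\T\to(0,\infty)$ that is even, meaning $S(-\omega,-\theta)=S(\omega,\theta)$. We assume that, for some $s>1$ and $A>0$,
\begin{equation}\label{eq:S}
c(1+|\omega|)^{-2s}\le S(\omega,\theta)\le C(1+|\omega|)^{-2s},\qquad \lim_{|\omega|\to\infty}|\omega|^{2s}S(\omega,0)=A.
\end{equation}
The Fourier modes of $\Z_N^2\times\Z_B$ have frequencies $\nu\in N^{-1}\Z^2\cap(-\frac12,\frac12)^2$ and $\theta\in B^{-1}\Z/\Z$. We put $\omega=\sqrt B\nu$. For an even real function $w$, let $L_w$ be the real symmetric Fourier multiplier with eigenvalues $w(\omega,\theta)$, and let
\[
\av w=\frac1n\tr L_w=\frac1n\sum_{\nu,\theta}w(\sqrt B\nu,\theta).
\]
This is a Riemann sum for $\int w:=\int_{\R^2\times\T}w$. The video is
\[
x\sim\mathcal N(0,K),\qquad K=BL_S.
\]
Each voxel has variance $\av S\to\int S$. A frame has of order $n/B$ significant modes, so the video has as many significant modes as there are measurements, up to a constant factor. The spectrum need not be separable in space and time. The frames are independent when $S$ does not depend on $\theta$.

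\section{Optimal SCI recovery}\label{sec:opt}
Given the masks, let $\Gamma$ be the covariance of $y$. The optimal decoder is $\hat x=KH\ts\Gamma^{+}y$, and its error covariance is $G=K-KH\ts\Gamma^{+}HK$. We study its error per voxel, averaged over the masks:
\[
\Ec=\frac1{nB}\E\|x-\hat x\|^2=\frac1{nB}\E\tr G.
\]
Since $\hat x$ is linear, its error is at most $\Ec$ for every centered video with covariance $\preceq K$, Gaussian or not. Thus $\Ec$ is also the minimax error over all such video distributions.

For $\gamma\ge0$, define $t=t(\gamma)>0$, $m$, $v$ and $\beta$ by
\begin{equation}\label{eq:mp}
m=\frac S{1+tS},\qquad t\Big(\gamma+\int m\Big)=1,\qquad v(\gamma)=\int m,\qquad \beta=t^2\int m^2.
\end{equation}
The solution exists and is unique because $t\gamma+\int tS/(1+tS)$ increases from $0$ to $\infty$. Since $tm<1$, we have $\beta<t\int m\le1$. Define $v_B(\gamma)$ in the same way with $\av\cdot$ in place of $\int$. As $B\to\infty$, $v_B\to v$ and $v_B'\to v'=\beta/(1-\beta)$, uniformly on bounded sets.

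\section{Theoretical results on effect of masks}\label{sec:main}
All results concern the model of Section \ref{sec:model}.

\subsection{i.i.d.\ Bernoulli masks}
Let the mask entries be i.i.d.\ ${\rm Bern}(p)$, where $p$ may depend on $B$. Put
\[
k=Bp(1-p),\qquad \lambda=\frac{Bp}{1-p}.
\]
With $m^{*3}=m*m*m$ the convolution on $\R^2\times\T$, define the following functions of $\gamma$:
\[
c_1=\frac{t^4}{1-\beta}\Big(\int m^2m^{*3}-t\int m^2\int m\,m^{*3}\Big),\qquad
c_2=\frac{\beta}{1-\beta}\,\frac{\pi^2(tA)^{1/s}}{ts\sin(\pi/s)},\qquad c_3=\frac\beta{1-\beta}.
\]

\begin{theorem}\label{thm:1}
Fix $p_1\in(0,1)$. Suppose that $p\le p_1$ and $Bp\to\infty$, and let $\gamma=\sph^2/(1-p)+\sr^2/(k-1)$. Then
\[
\Ec=v_B(\gamma)+\frac{c_1(\gamma)+o(1)}{k^2}+\big(c_2(\gamma)+o(1)\big)\frac{\lambda^{1/s}}B.
\]
\end{theorem}

The growth of $Bp$ may be arbitrarily slow. Without noise, $\gamma=0$ and the baseline does not depend on $p$. The last term has a simple meaning. The temporal mean is measured with $\lambda$ times the power of any other temporal mode. It therefore takes up about as many measurements as $\lambda^{1/s}$ ordinary frames.

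\begin{corollary}\label{cor:1}
Fix $p_1\in(0,1)$, evaluate $c_1,c_2,c_3$ at $\gamma=\sph^2$, and let $B\to\infty$.
\begin{enumerate}
\item[(a)] Every minimizer of $\Ec$ over $p\in[0,p_1]$ tends to zero.
\item[(b)] Suppose that $\sr>0$ or $c_1>0$. There is a constant $k_0$ such that, for every minimizer $p^*$ over $[k_0/B,p_1]$, $Bp^*$ equals $1+o(1)$ times the following value.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
\toprule
 & $\sph=0$ & $\sph>0$\\
\midrule
$\sr=0$ & $(2sc_1B/c_2)^{s/(2s+1)}$ & $\big(2c_1B/(c_3\sph^2)\big)^{1/3}$\\
$\sr>0$ & $(sc_3\sr^2B/c_2)^{s/(s+1)}$ & $(\sr/\sph)\sqrt B$\\
\bottomrule
\end{tabular}
\end{center}
\item[(c)] If $\sr$ exceeds a constant depending on $S,\sph,p_1$, then (b) also holds for minimizers over $[0,p_1]$.
\item[(d)] If $S$ does not depend on $\theta$ and is a strictly decreasing function of $|\omega|$, then $c_1>0$.
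\end{enumerate}
\end{corollary}

Outside case (c), we do not exclude that a density below $k_0/B$ is better still. At such densities a constant fraction of the detector pixels is never exposed.

\subsection{General dependent masks}
A mask is a \emph{factor of i.i.d.} if its entry at $(j,b)$ is $\Phi((\xi_{(j,b)+\iota})_{\iota\in\Z^3})$. Here the seeds $\xi_\iota$ are i.i.d., $\Phi$ is a measurable $\{0,1\}$-valued rule that does not depend on $B$, and $(j,b)$ ranges over an $N\times N\times B$ box. Let $p\in(0,1)$ be the density. Let $f(\nu,\theta)$ be the spectral density on $\T^2\times\T$ of the centered mask field, normalized to have integral one.

\begin{theorem}\label{thm:2}
Let the mask be a factor of i.i.d.\ with $f$ continuous and strictly positive, and let $\gamma=\sph^2/(1-p)$. The equations
\begin{equation}\label{eq:fp}
e(\theta)=\int_{\R^2}\frac{S(\omega,\theta)}{1+\tau(\theta)S(\omega,\theta)}\,d\omega,\qquad
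\tau(\theta)=\int_{\T^2}\frac{f(\nu,\theta)}{\gamma+\int_\T f(\nu,\theta')e(\theta')\,d\theta'}\,d\nu
\end{equation}
have a unique positive continuous solution, and $\Ec\to\int_\T e(\theta)\,d\theta$ as $B\to\infty$.
\end{theorem}

For i.i.d.\ masks, $f=1$ and the limit is $v(\gamma)$. Now consider a stationary binary Markov chain that leaves state $0$ with probability $q_0\in(0,1)$ and state $1$ with probability $q_1\in(0,1)$. Generate each state by comparing a uniform seed with the probability of moving to $1$. A sufficiently small seed then erases the past, so the chain is a factor of i.i.d. Its spectrum is
\[
f_\alpha(\theta)=\frac{1-\alpha^2}{|1-\alpha\exp(2\pi{\rm i}\theta)|^2},\qquad \alpha=1-q_0-q_1.
\]
The out-of-frame model of \cite{zj} has $f=f_\alpha(\theta)$. Independent chains along the columns of each frame have $f=f_\alpha(\nu_1)$. The in-frame model of \cite{zj} joins these columns into one chain. The proof shows that it has the same limit.

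\subsection{In-frame dependence}
\begin{corollary}\label{cor:2}
In Theorem \ref{thm:2}, suppose that $f$ depends only on $\nu$. If $\sph=0$, the limiting error equals that of i.i.d.\ masks. If $\sph>0$ and $f$ is not constant, it is strictly larger than that of i.i.d.\ masks of the same density.
\end{corollary}

\subsection{Out-of-frame dependence}
With $m$ as in \eqref{eq:mp} for $\gamma=0$, define
\[
\varrho(\theta)=\frac{\int_{\R^2}m(\omega,\theta)^2\,d\omega}{\int_{\R^2}m(\omega,\theta)\,d\omega}.
\]
\begin{corollary}\label{cor:3}
Let $\sph=0$, and compare masks by their limiting error.
\begin{enumerate}
\item[(a)] If $\varrho$ is constant, as it is for independent frames, then no mask covered by Theorem \ref{thm:2} beats i.i.d.\ masks. Every out-of-frame Markov mask with $\alpha\ne0$ is strictly worse.
\item[(b)] If $\varrho$ is not constant, then some mask made of interleaved Markov chains across frames is strictly better than i.i.d.\ masks.
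\item[(c)] Let $S(\omega,\theta)=S_1(\theta)(\omega_0^2+|\omega|^2)^{-s}$, with $\omega_0>0$ and $S_1$ strictly decreasing on $[0,\frac12]$. Then the out-of-frame Markov mask is strictly better than i.i.d.\ masks for all sufficiently small $\alpha>0$.
\end{enumerate}
\end{corollary}

\section{Comparison with experimental results}\label{sec:exp}
We report no new simulations. The experiments in \cite{zj} use natural videos, nonlinear decoders and small $B$, so the comparison can only be qualitative.

Three of their observations agree with our results. The best density decreases with $B$. With the total variation decoder \cite[Table 2]{zj}, every in-frame Markov mask is within $0.15$ dB of the i.i.d.\ mask. In the same table, the weakest cross-frame dependence, $\alpha=0.17$, slightly beats the i.i.d.\ mask on five of six videos. On the other hand, with a learned denoiser \cite[Table 1]{zj}, in-frame dependence costs up to about $2.6$ dB. Our limit does not account for this loss.

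\section{Proofs}\label{sec:proofs}
\subsection{Preliminary lemmas}
We will rescale and modify the measurements. Consider therefore any system with rows $\phi_j$ supported on pixel $j$ and noise variances $\gamma_j>0$. Then $G=(K^{-1}+\sum_j\phi_j\phi_j\ts/\gamma_j)^{-1}$. Let $G^{(j)}$ be the error covariance without measurement $j$, and put
\[
Y_j=\gamma_j+\phi_j\ts G^{(j)}\phi_j,\qquad h_j=G^{(j)}\phi_j/\sqrt{Y_j}.
\]
We use the standard identities
\begin{equation}\label{eq:loo}
G^{(j)}-G=h_jh_j\ts,\qquad \frac{G\phi_j}{\gamma_j}=\frac{G^{(j)}\phi_j}{Y_j},\qquad (\Gamma^{-1})_{jj}=\frac1{Y_j},
\end{equation}
\begin{equation}\label{eq:master}
I-K^{-1}G=\sum_j\frac{\phi_j\phi_j\ts G}{\gamma_j}=\sum_j\frac{\phi_j\phi_j\ts G^{(j)}}{Y_j}.
\end{equation}
Let $B\bar m(\omega,\theta)$ denote the diagonal entries of $\E G$ in the Fourier basis. Then $\bar m$ is even, $0\le\bar m\le S$, and $\Ec=\av{\bar m}$. If the law of the system is invariant under shifts of $\Z_N^2\times\Z_B$, then $\E G=BL_{\bar m}$. Below, $L=L_w$ always denotes a deterministic multiplier with $|w|\le C$, and estimates are uniform in such $w$.

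\begin{lemma}\label{lem:bd}
If $0\preceq G'\preceq K$, then the blocks of $LG'$ have norm at most $C$, and its rows and columns have squared norm at most $CB$. For fixed $i,j$, $\|(LG')_{ij}-(LG')_{00}\|=o(1)$. If $hh\ts\preceq K$, then $\|Lh\|^2\le CB$ and each pixel block of $Lh$ has norm at most $C$.
\end{lemma}
\begin{proof}
By \eqref{eq:S}, $\|K\|\le CB$, $\|K_{00}\|\le C$, and $\|\Cov(x_j-x_0)\|=o(1)$ for fixed $j$. Since $LKL\preceq CK$, Cauchy--Schwarz gives $(q\ts LG'q')^2\le C(q\ts Kq)(q'^{\top}Kq')$ and $(q\ts Lh)^2\le Cq\ts Kq$ for all $q,q'$. Each claim follows by choosing $q,q'$.
\end{proof}

\begin{lemma}\label{lem:pert}
The following hold, and in (a) and (b) the original noise variances may be zero.
\begin{enumerate}
\item[(a)] Replacing one measurement changes $\tr G$ by at most $CB$.
\item[(b)] Adding $\kappa>0$ to all noise variances increases $\tr G$ by at most $CB\kappa\tr(\Gamma+\kappa I)^{-1}$.
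\item[(c)] Let $J=\diag(\gamma_j)^{-1/2}HK^{1/2}$. For two systems, $\|G-G'\|_*\le CB\|J-J'\|_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Deleting a measurement adds to $G$ a matrix of rank at most one that lies between $0$ and $K$.

(b) We have $HK^2H\ts\preceq\|K\|\Gamma$. On the range of $\Gamma$, the increase is $\tr[(\Gamma^{-1}-(\Gamma+\kappa I)^{-1})HK^2H\ts]$, which is at most $\|K\|\kappa\tr(\Gamma+\kappa I)^{-1}$.

(c) We have $G=K^{1/2}\Omega K^{1/2}$ with $\Omega=(I+J\ts J)^{-1}$. Moreover
\[
\Omega-\Omega'=\Omega\big[(J'-J)\ts J'+J\ts(J'-J)\big]\Omega',
\]
where $\|\Omega\|,\|\Omega'\|\le1$ and $\|J\Omega\|,\|J'\Omega'\|\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:tr}
Attach i.i.d.\ seeds to the pixels. Suppose that $(\phi_j,\gamma_j)$ is a function of the seeds within distance $r$ of $j$, the same function for all $j$. For every deterministic $B\times B$ matrix $Q$ with $\|Q\|\le1$,
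\[
\Var\big(B^{-1}\tr[Q(GL)_{00}]\big)\le C_r/B.
\]
\end{lemma}
\begin{proof}
Delete the measurements that depend on seed $i$. This adds to $G$ a sum of at most $C_r$ terms $hh\ts\preceq K$. The quantity changes by at most
\[
\Delta_i=B^{-1}\sum_h\|(h)_0\|\,\|(Lh)_0\|\le C_r/B,
\]
where $(\cdot)_0$ is the block at pixel $0$. By shift invariance, we may fix the seed and sum over pixels instead. Hence $\sum_i\E\Delta_i\le B^{-1}\E\sum_h\|h\|\|Lh\|\le C_r$. The Efron--Stein inequality (Theorem \ref{thm:es}) finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
Put $\eta=\lambda^{1/s}/B$ and $\eps^2=k^{-2}+\eta$. We must find $\Ec$ up to $o(\eps^2)$. Note that $k\asymp\lambda\asymp Bp$, $\eps\to0$ and $1/B=o(\eta)$.

\paragraph{Step 1: Reduction.}
Resample every $d_j$ with $|\ell_j-Bp|>k^{2/3}$ until it satisfies $|\ell_j-Bp|\le k^{2/3}$. By Bernstein's inequality and Lemma \ref{lem:pert}(a), this changes $\Ec$ by $O(\exp(-ck^{1/3}))=o(\eps^2)$. The $d_j$ remain i.i.d., and each has exchangeable entries.

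Divide $y_j$ by $\sqrt{\ell_j(1-\ell_j/B)}$. The row becomes $\phi_j=\psi_j+a_ju$, where
\[
\psi_j\perp u,\qquad\|\psi_j\|=1,\qquad a_j^2=\frac{\ell_j}{B-\ell_j}=(1+o(1))\frac\lambda B\le C.
\]
Fix $\delta\in(0,1)$ and add independent noise of variance $\kappa=\delta\eps^2$. Below, $o(\cdot)$ terms may depend on $\delta$, but the constants $c,C$ do not. The noise variance is now
\[
\gamma_j=\sr^2\Big(\frac1{\ell_j}+\frac1{B-\ell_j}\Big)+\frac{\sph^2B}{B-\ell_j}+\kappa.
\]
Taylor expansion around $\ell_j=Bp$ gives
\begin{equation}\label{eq:noise}
\E\gamma_j=\gamma+\kappa+o(\eps^2),\qquad\Var\gamma_j=O(k^{-3}+B^{-1})=o(\eps^2).
\end{equation}
We drop the index $j=0$ from $d,\ell,\phi,\psi,a,Y,h$, and write $g=G^{(0)}_{00}$. Define $\rho=(1-2\ell/B)/\sqrt{\ell(1-\ell/B)}$. Then $\rho^2=(1+o(1))/k-4/B$.

\begin{lemma}\label{lem:mom}
Conditionally on $\ell$, we have $\E\psi=0$ and $\E\psi\psi\ts=P/(B-1)$. For a deterministic matrix $Q$ and vector $q$,
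\begin{align}
\psi\ts Q\psi&=B^{-1}\tr Q+\rho\,\psi\ts\diag Q+O_{L^2}(\|Q\|_F/B),\label{eq:quad}\\
\E(\psi\ts q)^4&\le C\big(\|q\|^4/B^2+\|q\|_4^4/(kB)\big).\label{eq:four}
\end{align}
\end{lemma}
\begin{proof}
Write $\psi(b)$ for the coordinates. They are exchangeable, with sum $0$ and sum of squares $1$. This gives the first two moments, as well as $\E\psi(1)^4\le1/B$ and $\E\psi(1)^2\psi(2)^2\le C/B^2$. Multiplying monomials by $\sum_b\psi(b)=0$ gives, in turn,
\[
\E\psi(1)^3\psi(2)=O(B^{-2}),\quad \E\psi(1)^2\psi(2)\psi(3)=O(B^{-3}),\quad \E\psi(1)\psi(2)\psi(3)\psi(4)=O(B^{-4}).
\]
Square the off-diagonal part of $\psi\ts Q\psi$. The terms with two, three and four distinct indices have coefficients of total absolute value at most $2\|Q\|_F^2$, $4B\|Q\|_F^2$ and $B^2\|Q\|_F^2$. So this part is $O_{L^2}(\|Q\|_F/B)$. For the diagonal part, $\psi(b)^2=1/B+\rho\psi(b)$ because $d$ is binary. This proves \eqref{eq:quad}, and $Q=qq\ts$ gives \eqref{eq:four}.
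\end{proof}

\begin{lemma}\label{lem:Y}
Always $\kappa\le Y\le C$. Conditionally on $(d_j)_{j\ne0}$, we have $\Pr(Y<c)\le C\exp(-ck)$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:bd}. Let $\chi_j=\chi(j/\sqrt B)$, where $\chi$ is smooth, supported in $[-\frac14,\frac14]^2$, and $\chi(0)=1$. For large $B$, at most $B/2$ of the $\chi_j$ are nonzero. Let $\mathcal L\succeq0$ be the discrete Laplacian on $\Z_N^2$ and $K_0=B(I+B\mathcal L)^{-\lceil s\rceil}$. By \eqref{eq:S}, $K\succeq cK_0\otimes I_B$. By smoothness, the entries of $BK_0^{-1}\chi$ are bounded. Thus $\chi\ts K_0^{-1}\chi\le C$ and $K\succeq c\chi\chi\ts\otimes I_B$.

The number $\phi\ts g\phi$ is the least error of a linear prediction of $\phi\ts x_0$ from the other measurements. Therefore
\[
Y\ge c\min_{(w_j)}\Big\|\phi-\sum_{j\ne0}w_j\chi_j\phi_j\Big\|_{\R^B}^2\ge\frac ck\|\Pi d\|^2,
\]
where $\Pi$ is an orthogonal projection of rank at least $B/2$, determined by $(d_j)_{j\ne0}$. For $d$ with i.i.d.\ entries, $\E\|\Pi d\|^2\ge k/2$. The function $\|\Pi d\|$ is convex and $1$-Lipschitz. By Theorem \ref{thm:tal}, its median is at least $\sqrt{k/2}-C$, and $\Pr(\|\Pi d\|\le\sqrt k/2)\le C\exp(-ck)$. Our conditioning on $\ell$ at most doubles this probability.
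\end{proof}

By Lemma \ref{lem:pert}(b) and \eqref{eq:loo}, the added noise changed $\Ec$ by at most
\begin{equation}\label{eq:cost}
C\E[\kappa/Y]\le C\delta\eps^2+o(\eps^2).
\end{equation}
From now on $\Ec$ refers to the modified system. For the rest of this proof, set
\[
t=1/\E Y\in[c,C],\qquad m=S/(1+tS),\qquad M=BL_m,\qquad \tilde Y=Y-\E Y.
\]
It suffices to argue along subsequences on which $t$ and $\gamma$ converge. Step 6 shows that the limits satisfy \eqref{eq:mp}.

\paragraph{Step 2: A first bound for the temporal mean.}
Write $y_j/a_j=u\ts x_j+z'_j$, where $z'_j=(\psi_j\ts x_j+z_j)/a_j$. Given the masks, $z'_j$ has variance at most $CB/\lambda$. For $i\ne j$ the covariance is $\psi_i\ts K_{ij}\psi_j/(a_ia_j)$, which has mean zero over the masks. Estimating each Fourier coefficient of $(u\ts x_j)_j$ by that of $(y_j/a_j)_j$ shows that
\begin{equation}\label{eq:dc0}
\lambda\bar m(\omega,0)\le\min\{C,\lambda S(\omega,0)\}.
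\end{equation}
Put $\Delta=\frac\lambda Bu\ts gu\le C$ and $\Delta'=\frac\lambda Bu\ts G_{00}u$. By \eqref{eq:S} and \eqref{eq:dc0}, $\E\Delta'=\frac1n\sum_\nu\lambda\bar m(\omega,0)\le C\eta$.

Next, estimate $u\ts x_0$ by averaging $y_j/a_j$ over $R$ fixed pixels $j\ne0$. This gives
\[
\Delta\le o(1)+C/R+C\max_{i\ne j}|\psi_i\ts K_{ij}\psi_j|,
\]
with the maximum over those pixels. Since $\E(\psi_i\ts K_{ij}\psi_j)^2\le C/B$, we get $\Pr(\Delta>C/R)\le C_R/B$. As $R$ is arbitrary, $\E\Delta^2=o(1)\E\Delta+o(\eta)$.

Finally, by \eqref{eq:loo} and Lemma \ref{lem:mom},
\[
\Delta-\Delta'=\frac\lambda B\frac{(u\ts g\phi)^2}Y\le\Delta,\qquad \frac\lambda B\E(u\ts g\phi)^2\le\frac CB+C\E\Delta^2.
\]
Lemma \ref{lem:Y} now gives $0\le\E\Delta-\E\Delta'\le o(1)\E\Delta+o(\eta)$. We conclude that
\begin{equation}\label{eq:dc1}
\E\Delta=\frac1n\sum_\nu\lambda\bar m(\omega,0)+o(\eta)=O(\eta),\qquad \|a\,u\ts g\phi\|_{L^2}=o(\eps).
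\end{equation}

\paragraph{Step 3: The size of the fluctuations.}
For $|w|\le C$, define
\[
Q_w=(G^{(0)}L_w)_{00},\qquad X_w=\phi\ts Q_w\psi,\qquad q_w=\diag Q_w-\av{w\bar m}\mathbf 1,\qquad T_w=\rho\,\psi\ts q_w.
\]
Then $Y=\gamma_0+X_1+a\,u\ts g\phi$. The matrix $Q_w$ has bounded norm, and it differs from $(GL_w)_{00}$ by a rank-one matrix of bounded norm. Lemmas \ref{lem:tr} and \ref{lem:mom}, with \eqref{eq:noise} and \eqref{eq:dc1}, give
\begin{equation}\label{eq:XY}
\E X_w=\av{w\bar m}+O(1/B),\qquad X_w-\E X_w=T_w+o_{L^2}(\eps),\qquad\tilde Y=T_1+o_{L^2}(\eps).
\end{equation}
Fix a voxel $\iota$, and let $F_w$ be the diagonal entry of $GL_w$ at $\iota$. Its mean is $\av{w\bar m}$. The same two lemmas and shift invariance give
\begin{equation}\label{eq:TT}
\E T_wT_{w'}=\E\rho^2\,\frac{\E q_w\ts Pq_{w'}}{B-1}=\E\rho^2\,\big(\Cov(F_w,F_{w'})+O(1/B)\big).
\end{equation}

Let $\Xi$ be an $nB\times B$ matrix independent of $d$, with rows of norm at most $C$ and $\|\Xi\|_F^2\le CB^2$. Applying \eqref{eq:four} to each row yields
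\begin{equation}\label{eq:Xi}
\frac1B\E\|\Xi\psi\|_4^4\le\frac CB+\frac{C\E\|\Xi\|_4^4}{kB^2}\le\frac Ck.
\end{equation}
By Lemma \ref{lem:bd}, this applies to the block columns of $LG^{(0)}$ and $LM$ at pixel $0$. The entries of $aLG^{(0)}u$, $Lh$ and $LM\psi$ are bounded, and $\|G^{(0)}u\|^2\le CB\,u\ts gu$. Hence, always,
\begin{equation}\label{eq:crude}
B^{-1}\|aLG^{(0)}u\|_4^4\le C\Delta,\qquad B^{-1}\|Lh\|_4^4\le C,\qquad B^{-1}\|LM\psi\|_4^4\le C.
\end{equation}
Splitting on the event $Y\ge c$, we obtain
\begin{equation}\label{eq:h4}
B^{-1}\E\|Lh\|_4^4\le C(1/k+\eta).
\end{equation}
By Efron--Stein, \eqref{eq:loo} and shift invariance,
\[
\Var F_w\le B^{-1}\E\|h\odot L_wh\|^2\le C(1/k+\eta).
\]
Thus $\|T_w\|_{L^2}=O(\eps)$ and $\E\|q_1\|^2/B\to0$. Since $q_1$ has bounded entries, \eqref{eq:four} gives $\E T_1^4\le Ck^{-2}\E\|q_1\|^2/B$. Also $\tilde Y-T_1$ is bounded, because $\rho\psi(b)=\psi(b)^2-1/B$. With \eqref{eq:XY}, this yields
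\begin{equation}\label{eq:Y4}
\|\tilde Y\|_{L^2}=O(\eps),\qquad\E T_1^4+\E\tilde Y^4=o(\eps^2).
\end{equation}

Multiply \eqref{eq:master} on the right by $L_w(I_n\otimes P)$ and take expected traces. For $|w|\le S$, the modes with $\theta=0$ contribute $O(1/B)$ to $\av{|w|}$. Therefore
\[
\av{w(1-\bar m/S)}=\E[X_w/Y]+O(1/B).
\]
Let $Z_w=X_w-tY\E X_w$. It has mean zero and is $O_{L^2}(\eps)$. Since $1/Y=t-t^2\tilde Y+t^2\tilde Y^2/Y$,
\[
\E[X_w/Y]=t\E X_w-t^2\E[Z_w\tilde Y]+t^2\E[Z_w\tilde Y^2/Y].
\]
The last term is $o(\eps^2)$. On the event $Y\ge c$ this follows from \eqref{eq:Y4}, and the complement contributes at most $C\exp(-ck)/\kappa$. Using $1/S+t=1/m$, we arrive at
\begin{equation}\label{eq:key}
\av{w(\bar m/m-1)}=t^2\E[Z_w\tilde Y]+o(\eps^2),\qquad|w|\le S.
\end{equation}
The choice $w=m\,{\rm sign}(\bar m-m)$ gives $\av{|\bar m-m|}=O(\eps^2)$.

\paragraph{Step 4: The sparsity correction.}
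We first show that $G$ is close to $M$ in the entrywise $\ell_4$ norm. Let $U=L(G-\E G)$ and $U^{(i)}=U+Lh_ih_i\ts$. For an entry $V$ of $U$, write $\E V^4=\Var(V^2)+\E V^2\Var V$ and apply Efron--Stein to both variances. Summing over entries gives
\[
\E\|U\|_4^4\le\sum_i\E\big[(Lh_i\odot Lh_i)\ts\Theta_i\,(h_i\odot h_i)\big],\qquad \Theta_i=(U+U^{(i)})\odot(U+U^{(i)})+\E[U\odot U].
\]
The matrix $\Theta_i$ has nonnegative entries. By Lemma \ref{lem:bd}, its row and column sums are at most $CB$, so $\|\Theta_i\|\le CB$. With \eqref{eq:h4}, this gives $\E\|U\|_4^4=o(nB^2)$. Moreover,
\[
\|L(\E G-M)\|_4^4\le C\|\E G-M\|_F^2=CnB^2\av{(\bar m-m)^2}=o(nB^2).
\]
We now use shift invariance and $G^{(0)}=G+hh\ts$. They show that the block column $\Xi$ of $L(G^{(0)}-M)$ at pixel $0$ satisfies $\E\|\Xi\|_4^4=o(B^2)$.

Put $h_i^\circ=\sqrt t\,M\psi_i$ and $h^\circ=h_0^\circ$. Then
\[
L(h-h^\circ)=Y^{-1/2}\big(\Xi\psi+aLG^{(0)}u\big)+(Y^{-1/2}-\sqrt t)LM\psi.
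\]
By \eqref{eq:Xi}, \eqref{eq:crude}, \eqref{eq:Y4} and Lemma \ref{lem:Y},
\[
B^{-1}\E\|L(h-h^\circ)\|_4^4=o(1/k)+O(\eta)=o(k\eps^2).
\]
Both $B^{-1}\E\|Lh\|_4^4$ and $B^{-1}\E\|Lh^\circ\|_4^4$ are $O(k\eps^2)$. Let $F_w^\circ$ be the entry of $-\sum_ih_i^\circ\odot L_wh_i^\circ$ at $\iota$. Efron--Stein and H\"older's inequality give
\[
\Var(F_w-F_w^\circ)\le B^{-1}\E\|h\odot L_wh-h^\circ\odot L_wh^\circ\|^2=o(k\eps^2).
\]

The variable $F_w^\circ$ is a sum of independent terms. Let $\mu$ and $\mu^w$ be the columns of $M$ and $ML_w$ at $\iota$, with pixel blocks $\mu_i$ and $\mu_i^w$. Then $F_w^\circ=-t\sum_i(\psi_i\ts\mu_i)(\psi_i\ts\mu_i^w)$. By Lemma \ref{lem:bd}, $\sum_i\|\mu_i\|^2\|\mu_i^w\|^2\le CB$. So \eqref{eq:quad} gives
\[
F_w^\circ-\E F_w^\circ=-t\sum_i\rho_i\,\psi_i\ts(\mu_i\odot\mu_i^w)+O_{L^2}(B^{-1/2}),
\]
where $\rho_i$ is the value of $\rho$ at pixel $i$. Since $1/B=o(k\eps^2)$, it follows that
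\[
\Cov(F_1,F_w)=\frac{t^2}{kB}\sum_{\iota'}\mu(\iota')^3\mu^w(\iota')+o(k\eps^2).
\]
By Fourier inversion, $B^{-1}\sum_{\iota'}\mu(\iota')^3\mu^w(\iota')$ equals $n^{-3}$ times the sum of $m(\upsilon_1)m(\upsilon_2)m(\upsilon_3)(mw)(\upsilon_1+\upsilon_2+\upsilon_3)$ over all triples of frequencies, added cyclically. For $w\in\{1,m\}$ this is $\int m^{*3}mw+o(1)$, by dominated convergence. Now \eqref{eq:XY} and \eqref{eq:TT} give
\[
\Var Y=\frac{t^2}{k^2}\int m\,m^{*3}+o(\eps^2),\qquad \Cov(X_m,Y)=\frac{t^2}{k^2}\int m^2m^{*3}+o(\eps^2).
\]
Also $\E X_m=\int m^2+o(1)$. Taking $w=m$ in \eqref{eq:key}, we conclude that
\begin{equation}\label{eq:R}
\Ec=\av m+\mathcal R+o(\eps^2),\qquad\mathcal R=\frac{t^4}{k^2}\Big(\int m^2m^{*3}-t\int m^2\int m\,m^{*3}\Big).
\end{equation}

\paragraph{Step 5: The correction due to the temporal mean.}
Let $\zeta$ be the unit Fourier mode of frequency $(\nu,0)$, whose block at pixel $0$ is $u/\sqrt n$. In this step $\bar m$ and $S$ are evaluated at $(\omega,0)$, and all estimates are uniform in $\nu$. Put
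\[
V=\sqrt n\,(G^{(0)}\zeta)_0\in\mathbb C^B,\qquad W=a\,\phi\ts V/Y.
\]
The vector $V$ is independent of $d$. By \eqref{eq:master} and \eqref{eq:loo},
\begin{equation}\label{eq:VW}
1-\bar m/S=\E W,\qquad V=\sqrt n\,(G\zeta)_0+g\phi\,W/a.
\end{equation}
We have $\gamma_j\ge\kappa$ and $\sum_j\phi_j\phi_j\ts/\gamma_j\preceq G^{-1}$. Hence, by \eqref{eq:dc0},
\[
\E|W|^2=\sum_j\E\frac{a_j^2|\phi_j\ts G\zeta|^2}{\gamma_j^2}\le\frac{C\lambda}{B\kappa}\E\zeta^*G\zeta=\frac{C\lambda\bar m}\kappa\le\frac C{\delta\eps^2}.
\]
So the expectation of $W$ times any $o_{L^2}(\eps)$ variable is $o(1)$. By \eqref{eq:VW} and \eqref{eq:dc1},
\[
\E[YW]=\E a^2\,\E u\ts V=\E a^2\,\big(B\bar m+\E[u\ts g\phi\,W/a]\big)=\lambda\bar m+o(1).
\]
Apply the identity $1=tY-t\tilde Y$ twice. With \eqref{eq:XY}, and $\tilde YT_1=o_{L^2}(\eps)$ from \eqref{eq:Y4}, we get
\[
\E W-t\E[YW]=-t\E[WT_1]+o(1)=-t^2\E[YWT_1]+o(1).
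\]
By Lemma \ref{lem:mom}, $\E[YWT_1]=\E[a\rho]\,\E[q_1\ts PV]/(B-1)$. By \eqref{eq:VW} and $G^2\preceq CBG$, we have $\E\|V\|^2\le CB^2\bar m+C(B/\lambda)\E|W|^2$. Therefore
\[
|\E[YWT_1]|^2\le\frac{C\lambda}{kB^2}\E\|V\|^2\le\frac Ck\Big(\lambda\bar m+\frac1{B\delta\eps^2}\Big)=o(1).
\]
Thus $1-\bar m/S=t\lambda\bar m+o(1)$, which means $\bar m=(1+o(1))S/(1+t\lambda S)$.

Insert this in \eqref{eq:dc1} and rescale $\omega$ by $\lambda^{1/(2s)}$. Since $\lambda^{1/s}=o(B)$, the rescaled frequency grid fills $\R^2$. By \eqref{eq:S} and dominated convergence, $\E\Delta=\mathcal D+o(\eta)$, where
\begin{equation}\label{eq:D}
\mathcal D=\frac\eta t\int_{\R^2}\frac{d\omega}{1+|\omega|^{2s}/(tA)}=\frac{\pi^2(tA)^{1/s}}{ts\sin(\pi/s)}\,\eta.
\end{equation}

\paragraph{Step 6: Solving for $t$.}
Take expectations in $Y=\gamma_0+X_1+a\,u\ts g\phi$. By \eqref{eq:noise}, \eqref{eq:XY} and \eqref{eq:D}, $1/t=\gamma+\kappa+\Ec+\mathcal D+o(\eps^2)$. With \eqref{eq:R}, this reads
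\[
t(\gamma+\av m)=1-t(\kappa+\mathcal R+\mathcal D)+o(\eps^2).
\]
In particular, the limits of $t$ and $\gamma$ satisfy \eqref{eq:mp}. As a function of $t$, the left side is increasing. It equals one at the point $t_B$ that defines $v_B(\gamma)$, and its derivative near that point is $(1-\beta)/t+o(1)$. Hence
\[
t-t_B=-\frac{t^2}{1-\beta}(\kappa+\mathcal R+\mathcal D)+o(\eps^2).
\]
Since $\partial_t\av m=-\av{m^2}$, \eqref{eq:R} becomes
\[
\Ec=v_B(\gamma)+\frac{\mathcal R+\beta\mathcal D+\beta\kappa}{1-\beta}+o(\eps^2).
\]
By \eqref{eq:cost}, the original system satisfies the claimed expansion up to $C\delta\eps^2+o(\eps^2)$. Letting $\delta\to0$ completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:1}}
Let $\gamma_*=\sph^2$, so that $\gamma-\gamma_*=\sr^2/(k-1)+\sph^2\lambda/B$. The functions $c_i$ are locally Lipschitz in $\gamma$, and $c_2,c_3$ are positive. By Theorem \ref{thm:1} and the mean value theorem, for some $\tilde\gamma\in[\gamma_*,\gamma]$,
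\begin{equation}\label{eq:excess}
\Ec-v_B(\gamma_*)=\frac{c_1(\gamma_*)+o(1)}{k^2}+(c_2(\gamma)+o(1))\frac{\lambda^{1/s}}B+(c_3(\tilde\gamma)+o(1))\Big(\frac{\sr^2}k+\frac{\sph^2\lambda}B\Big).
\end{equation}
The theorem holds along every sequence with $Bp\to\infty$. So the $o(1)$ terms are uniformly small on $[k_0/B,p_1]$ when $k_0$ is large.

(a) For $p$ bounded away from zero, \eqref{eq:excess} is at least $c(B^{1/s-1}+\sph^2)$. For $Bp=B^{s/(s+1)}$ it is $O(B^{-s/(s+1)}+\sph^2B^{-1/(s+1)})$. When $\sph>0$, the second value is smaller. When $\sph=0$, compare instead with $p=1/\log B$, for which \eqref{eq:excess} is $o(B^{1/s-1})$.

(b) On $[k_0/B,p_1]$, the right side of \eqref{eq:excess} is within constant factors of $\Upsilon(Bp)$, where
\[
\Upsilon(x)=\begin{cases}c_1x^{-2},&\sr=0\\c_3\sr^2x^{-1},&\sr>0\end{cases}\quad+\quad\begin{cases}c_2x^{1/s}/B,&\sph=0\\c_3\sph^2x/B,&\sph>0.\end{cases}
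\]
It equals $(1+o(1))\Upsilon(Bp)$ when $Bp\to\infty$ and $p\to0$. The minimizer $x^*$ of $\Upsilon$ is the tabulated value, and it satisfies $x^*\to\infty$ and $x^*/B\to0$. The ratio $\Upsilon(x^*y)/\Upsilon(x^*)$ does not depend on $B$, tends to infinity as $y\to0$ or $\infty$, and has its unique minimum at $y=1$. The first comparison therefore forces $Bp^*\asymp x^*$, and the second forces $Bp^*/x^*\to1$.

(c) Take $k_0$ from (b) for $\sr=1$. The error increases with $\sr$, so for all $\sr\ge1$ we have $\Ec\ge v_B(\gamma_*)+c/(Bp)$ on $[k_0/B,p_1]$. Now let $p\le k_0/B$. Operator convexity of the inverse gives $\E G\succeq(K^{-1}+\sr^{-2}\E H\ts H)^{-1}$. On the modes with $\theta\ne0$, $\E H\ts H$ equals $p(1-p)$. Hence
\[
\Ec\ge\int\frac S{1+k_0S/\sr^2}-o(1).
\]
The integral exceeds $v(\gamma_*)$ if $\sr^2>k_0/t(\gamma_*)$. The minimum error is at most $v(\gamma_*)+o(1)$, so every minimizer has $Bp\to\infty$, and (b) applies.

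(d) Convolutions of nonnegative radially nonincreasing functions are radially nonincreasing. To see this, write each factor as a mixture of indicators of centered discs. So $m$ is strictly decreasing in $|\omega|$, and $m^{*3}$ is nonincreasing and not constant. They have positive covariance under the probability density $m/\int m$. That is, $\int m\int m^2m^{*3}>\int m^2\int m\,m^{*3}$. Since $t\le1/\int m$, we get $c_1>0$.\qed

\subsection{Proof of Theorem \ref{thm:2}}
\paragraph{Step 1: The limiting equations.}
Suppose that $\tau,\tau'$ are solutions with $\vartheta=\max\tau'/\tau>1$. The first equation in \eqref{eq:fp} gives $e'>e/\vartheta$. The second then gives $\tau'<\vartheta\tau$ everywhere, a contradiction. This proves uniqueness.

Every solution satisfies $\max\tau/\min\tau\le\max f/\min f$ and
\begin{equation}\label{eq:sum}
\int\frac{\tau S}{1+\tau S}=\int_\T\tau e=1-\int_{\T^2}\frac{\gamma\,d\nu}{\gamma+\int_\T f(\nu,\cdot)e}\le1.
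\end{equation}
For bounded $\gamma$, it follows that $\tau$ and $e$ lie in $[c,C]$ and that the solutions $\tau$ are equicontinuous. By Arzel\`a--Ascoli and uniqueness, existence for all $\gamma>0$ implies existence at $\gamma=0$ and continuity in $\gamma\ge0$. Existence for positive noise levels is proved in Step 3.

\paragraph{Step 2: A finite-range approximation.}
Divide $y$ by $\sqrt k$, where $k=Bp(1-p)$. The rows become $(d_j-p\mathbf1)/\sqrt k+\sqrt{p/(1-p)}\,u$. The noise variances are bounded and converge to $\gamma$ in $L^2$. Add a fixed $\kappa>0$ to them and put $\gamma'=\gamma+\kappa$. Let $\bar m$ and $J$ refer to this system.

Replace the rule $\Phi$ by its conditional expectation $\tilde\Phi$ given the seeds within $\ell_\infty$ distance $r$. By martingale convergence, $\delta_r=\|\Phi-\tilde\Phi\|_{L^2}\to0$. Apply $\tilde\Phi$ to the seeds of the box, extended periodically, to get vectors $\tilde d_j$. The \emph{reference system} has rows $\psi_j=(\tilde d_j-p\mathbf1)/\sqrt k$ and noise variance $\gamma'$. It is shift invariant. Let $\tilde m$ and $\tilde J$ be its versions of $\bar m$ and $J$. Let $\tilde f$ be the spectral density of $(\tilde\Phi-p)/\sqrt{p(1-p)}$. It is a nonnegative trigonometric polynomial of degree at most $2r$, and $\|f-\tilde f\|_{L^1}\le C\delta_r$.

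The component along $u$ contributes to $J$ a matrix with singular values at most $C_\kappa\sqrt{BS(\omega,0)}$. Those with $|\omega|\le B^{1/4}$ number $o(n)$ and have sum of squares $O(n)$. The others have sum of squares $o(n)$. So this matrix has nuclear norm $o(n)$. Since $\|K_{00}\|\le C$, the rest of $J-\tilde J$ has expected squared Frobenius norm at most $C_\kappa n(\delta_r^2+o(1))$. Using $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$ and Lemma \ref{lem:pert}(c), we get
\begin{equation}\label{eq:approx}
\av{|\bar m-\tilde m|}\le\frac Cn\E\|J-\tilde J\|_*\le C_\kappa\delta_r+o(1).
\end{equation}
This bound survives changing an expected fraction $o(1)$ of the mask entries. In the in-frame Markov model, joining the columns while keeping the seeds changes $O(1)$ entries per column in expectation. That model is therefore covered as well.

\paragraph{Step 3: Removing a window of pixels.}
We work in the reference system, with $|w|\le1$. Let $\Lambda$ be a fixed $R\times R$ square of pixels containing $0$, and let $\Lambda^+$ be its $2r$-neighborhood. Let $\Psi$ be the matrix with rows $\psi_j$, $j\in\Lambda$. Let $G^\circ$ and $G'$ be the error covariances after deleting the measurements in $\Lambda^+$ and in $\Lambda^+\setminus\Lambda$, respectively. Then $G^\circ$ is independent of $\Psi$.

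Define $b_w(\nu')=\av{\tilde f(\nu',\theta)\,w\tilde m}$ for $\nu'\in\T^2$. This is an even trigonometric polynomial of degree at most $2r$, with $|b_w|\le C_r$ and $b_1\ge0$. Let $\mathsf T(b)$ be the Toeplitz matrix on $\Lambda$ with symbol $b$. We claim that
\begin{equation}\label{eq:toep}
\Psi G^\circ L_w\Psi\ts=\mathsf T(b_w)+o_{L^2}(1).
\end{equation}
By Lemma \ref{lem:bd}, the $(i,j)$ entry is $\psi_i\ts Q\psi_j+o(1)$, where $Q=(G^\circ L_w)_{00}$. The coordinates of the $\psi_j$ are centered, of size $O(B^{-1/2})$, and independent at time lags above $2r$. So each term of the quadratic form is correlated with only $O_r(1)$ others. Its conditional variance is therefore at most $C_r\|Q\|_F^2/B^2\le C_r/B$.

Its conditional mean is $\tr(Q\E\psi_j\psi_i\ts)$, where $B\E\psi_j\psi_i\ts$ is a circulant of norm at most $C_r$. Since $G^\circ-G$ has bounded rank, Lemma \ref{lem:tr} lets us replace $Q$ by $(BL_{w\tilde m})_{00}$. Evaluating the trace in the temporal Fourier basis gives \eqref{eq:toep}. The same argument with $K$ in place of $G^\circ L_w$ gives $\E\|\Psi K\Psi\ts\|\le C_r+o(1)$.

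By \eqref{eq:master} and shift invariance,
\[
\av{w(1-\tilde m/S)}=\frac1{R^2\gamma'}\E\tr(\Psi GL_w\Psi\ts).
\]
The matrix $\Psi(G'-G)L_w\Psi\ts$ has rank at most $C_rR$ and norm at most $\|\Psi K\Psi\ts\|$. So replacing $G$ by $G'$ costs $O_{r,\kappa}(1/R)$. Moreover $\Psi G'/\gamma'=(\gamma'I+\Psi G^\circ\Psi\ts)^{-1}\Psi G^\circ$. By \eqref{eq:toep}, the right side is
\[
R^{-2}\tr\big[(\gamma'I+\mathsf T(b_1))^{-1}\mathsf T(b_w)\big]+O_{r,\kappa}(1/R)+o(1).
\]
Each Toeplitz matrix differs from its circulant version by a matrix of rank $O_r(R)$. Hence the main term is $\int_{\T^2}b_w/(\gamma'+b_1)+O_{r,\kappa}(1/R)$. Since $R$ is arbitrary, uniformly in $w$,
\[
\av{w(1-\tilde m/S-\tilde\tau\tilde m)}\to0,\qquad\text{where}\quad\tilde\tau(\theta)=\int_{\T^2}\frac{\tilde f(\nu',\theta)}{\gamma'+b_1(\nu')}\,d\nu'.
\]
Choose $w$ to be the sign of the bracket. As $S$ is bounded, $\av{|\tilde m-S/(1+\tilde\tau S)|}\to0$.

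Define $\tau_B$ like $\tilde\tau$, with $f,\bar m$ in place of $\tilde f,\tilde m$. All denominators are at least $\kappa$. So \eqref{eq:approx} gives $B^{-1}\sum_\theta|\tau_B-\tilde\tau|\le C_\kappa\delta_r+o(1)$. Since $r$ is arbitrary,
\begin{equation}\label{eq:L1}
\av{|\bar m-S/(1+\tau_BS)|}\to0.
\end{equation}
The functions $\tau_B$ are equicontinuous and bounded above and away from zero. By \eqref{eq:L1}, each limit point solves \eqref{eq:fp} with $\gamma'$ in place of $\gamma$. This proves existence, and by uniqueness $\av{\bar m}$ converges to the corresponding $\int_\T e$.

\paragraph{Step 4: Removing the added noise.}
Let $\Gamma$ be the measurement covariance of the actual system with the added noise. By Lemma \ref{lem:pert}(b), adding the noise cost at most $C\kappa n^{-1}\E\tr\Gamma^{-1}$. If $\gamma>0$, this is at most $C\kappa/\gamma+o(1)$, since $\Gamma$ dominates the noise covariance.

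If $\gamma=0$, use $\tr(I-K^{-1}G)=\tr(\Gamma^{-1}HKH\ts)\le n-\kappa\tr\Gamma^{-1}$. It gives
\[
\frac\kappa n\E\tr\Gamma^{-1}\le1-\av{1-\bar m/S}.
\]
Because $1-\bar m/S\ge0$, we can restrict the sum to bounded sets of frequencies and apply \eqref{eq:L1}. The limit superior is then at most $1-\int\tau S/(1+\tau S)$. By \eqref{eq:sum} at noise level $\kappa$, this is at most $C\kappa$. In both cases, let $\kappa\to0$ and use the continuity from Step 1.\qed

\subsection{Proof of Corollary \ref{cor:2}}
Here $\tau$ is constant. With $\bar e=\int_\T e$, it satisfies $\tau=\int_{\T^2}f/(\gamma+f\bar e)$. If $\gamma=0$, this is $\tau\bar e=1$, which is \eqref{eq:mp}. If $\gamma>0$ and $f$ is not constant, strict concavity in $f$ gives $\tau(\gamma+\bar e)<1$. Then $\tau<t(\gamma)$ and $\bar e>v(\gamma)$.\qed

\subsection{Proof of Corollary \ref{cor:3}}
Let $t=t(0)$, and define
\[
\varpi(\theta)=\int_{\R^2}(m-tm^2)\,d\omega>0,\qquad\mu(\theta)=\frac{\int_{\R^2}m^2\,d\omega}{\varpi(\theta)}=\frac{\varrho(\theta)}{1-t\varrho(\theta)}.
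\]

(a) Here $\mu$ is constant. By \eqref{eq:sum}, the limiting error of any mask in Theorem \ref{thm:2} equals
\[
\int_\T\Upsilon_\theta(\tau(\theta))\,d\theta-\mu,\qquad\text{where}\quad\Upsilon_\theta(x)=\int_{\R^2}\frac{(1+\mu x)S}{1+xS}\,d\omega.
\]
We have
\[
(1+\mu x)^2\,\Upsilon_\theta'(x)=\int_{\R^2}S(\mu-S)\Big(\frac{1+\mu x}{1+xS}\Big)^2d\omega.
\]
The integrand is strictly increasing in $x$ wherever $S\ne\mu$. The integral vanishes at $x=t$, by the definition of $\mu$. So $t$ is the unique minimizer of every $\Upsilon_\theta$. The error is therefore at least $v(0)$, with equality only if $\tau\equiv t$. For an out-of-frame Markov mask, $\tau$ is proportional to $f_\alpha$, which is not constant when $\alpha\ne0$.

(b) Interleave $l$ independent Markov chains at each pixel, so that $f=f_\alpha(l\theta)=1+2\alpha\cos(2\pi l\theta)+O(\alpha^2)$. Small $\alpha$ of either sign is possible at any fixed density. Then $\tau=t_\alpha f$, where $t_\alpha$ is determined by \eqref{eq:sum} and is differentiable in $\alpha$.

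Let a dot denote the derivative at $\alpha=0$. Then $\dot\tau=\dot t_\alpha+2t\cos(2\pi l\theta)$, and \eqref{eq:sum} gives $\int_\T\varpi\dot\tau=0$. Put $\bar\mu=\int_\T\mu\varpi/\int_\T\varpi$. The derivative of the limiting error is
\begin{equation}\label{eq:der}
-\int_\T\mu\varpi\dot\tau=-2t\int_\T(\mu-\bar\mu)\varpi\cos(2\pi l\theta)\,d\theta.
\end{equation}
The function $(\mu-\bar\mu)\varpi$ is continuous and even, has mean zero, and is not identically zero. So \eqref{eq:der} is nonzero for some $l\ge1$, and a small $\alpha$ of the right sign lowers the error.

(c) Substitute $x=(\omega_0^2+|\omega|^2)(tS_1(\theta))^{-1/s}$, so that $tm=1/(1+x^s)$. Then $t\varrho(\theta)$ is the average of $1/(1+x^s)$, with weight $1/(1+x^s)$, over $x\ge\omega_0^2(tS_1(\theta))^{-1/s}$. This average strictly decreases as the lower limit grows. Hence $\varrho$ and $\mu$ are strictly decreasing on $[0,\frac12]$, as is $\cos(2\pi\theta)$. The functions $\mu$ and $\cos(2\pi\theta)$ therefore have positive covariance under the weight $\varpi$, and \eqref{eq:der} is negative for $l=1$.\qed

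\section{Conclusions}\label{sec:concl}
For stationary Gaussian videos with power-law spectra and many frames, we have computed the effect of binary masks on the optimal SCI error. The rule that the density should be below $1/2$ holds in a stronger form: among densities bounded away from one, the optimum tends to zero, and under the conditions of Corollary \ref{cor:1} it follows an explicit power law. The rule that the entries should be independent fails in general. Without photon noise, in-frame dependence is asymptotically free, and dependence across frames can help.

Several cases remain open. These include masks with a bounded number of openings per pixel, periodic masks, translates of a single mask, and decoders that exploit non-Gaussian structure.

\appendix
\section{Concentration inequalities}
We use two standard results. Both can be found in \cite{blm}.

\begin{theorem}[Efron--Stein]\label{thm:es}
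Let $F$ be a square-integrable function of independent random variables $\xi_1,\ldots,\xi_n$. For each $i$, let $F_i$ be a square-integrable function of the variables other than $\xi_i$. Then $\Var F\le\sum_i\E(F-F_i)^2$.
\end{theorem}

\begin{theorem}[Talagrand]\label{thm:tal}
Let $\xi$ have independent coordinates in $[0,1]$, and let $F$ be convex and $1$-Lipschitz for the Euclidean norm. For every $x>0$, $\Pr(|F(\xi)-{\rm Med}\,F(\xi)|\ge x)\le4\exp(-x^2/4)$.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{llull} P. Llull, X. Liao, X. Yuan, J. Yang, D. Kittle, L. Carin, G. Sapiro, and D. J. Brady. Coded aperture compressive temporal imaging. \emph{Optics Express}, 21(9), 2013.
\bibitem{yuan} X. Yuan, D. J. Brady, and A. K. Katsaggelos. Snapshot compressive imaging: theory, algorithms, and applications. \emph{IEEE Signal Process. Mag.}, 38(2), 2021.
\bibitem{zj} M. Zhao and S. Jalali. Theoretical characterization of effect of masks in snapshot compressive imaging. arXiv:2501.06653, 2025.
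\bibitem{jy} S. Jalali and X. Yuan. Snapshot compressed sensing: performance bounds and algorithms. \emph{IEEE Trans. Inf. Theory}, 65(12), 2019.
\bibitem{iliadis} M. Iliadis, L. Spinoulas, and A. K. Katsaggelos. DeepBinaryMask: learning a binary mask for video compressive sensing. \emph{Digital Signal Process.}, 96, 2020.
\bibitem{fenimore} E. E. Fenimore. Coded aperture imaging: predicted performance of uniformly redundant arrays. \emph{Applied Optics}, 17(22), 1978.
\bibitem{yedidia} A. Yedidia, C. Thrampoulidis, and G. Wornell. Analysis and optimization of aperture design in computational imaging. arXiv:1712.04541, 2017.
\bibitem{ajj} G. Ajjanagadde, C. Thrampoulidis, A. Yedidia, and G. Wornell. Near-optimal coded apertures for imaging via Nazarov's theorem. arXiv:1810.12871, 2018.
\bibitem{mp} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sbornik}, 1(4), 1967.
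\bibitem{tse} D. Tse and S. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. \emph{IEEE Trans. Inf. Theory}, 45(2), 1999.
\bibitem{sb} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54(2), 1995.
\bibitem{bmp} M. Banna, F. Merlev\`ede, and M. Peligrad. On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \emph{Stochastic Process. Appl.}, 125(7), 2015.
\bibitem{yates} R. D. Yates. A framework for uplink power control in cellular radio systems. \emph{IEEE J. Sel. Areas Commun.}, 13(7), 1995.
\bibitem{nagao} T. Nagao and T. Tanaka. Spectral density of sparse sample covariance matrices. arXiv:cond-mat/0612584, 2006.
\bibitem{hls} J. Y. Hwang, J. O. Lee, and K. Schnelli. Local law and Tracy--Widom limit for sparse sample covariance matrices. \emph{Ann. Appl. Probab.}, 29(5), 2019.
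\bibitem{dldm} M. Derezi\'nski, Z. Liao, E. Dobriban, and M. W. Mahoney. Sparse sketches with small inversion bias. In \emph{Conference on Learning Theory}, 2021.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
\end{document}
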